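# The Fuller Phenomenon and the Switching Set in L¹ Data Fitting with Elliptic Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study L¹ data fitting with a quadratic penalty when the forward operator solves a real elliptic equation of even order with smooth coefficients. The dual problem includes the standard elliptic tracking problem with control bounds and no control cost. Consider a connected region in which the data satisfy a strict source condition and are fitted exactly on a set of positive measure, but not everywhere. We prove that the dual solution then chatters, in every dimension. It alternates infinitely often between its bounds along almost every segment leaving the set of exact fit, and every $\varepsilon$-approximation in L¹ has total variation at least $c\log(1/\varepsilon)$. For piecewise smooth unattainable data this happens for all small regularization parameters. In such a region the switching set can be fractal, but its dimension is less than that of the space. In dimensions up to three, for piecewise smooth data and almost every regularization parameter, we also prove, with some positive exponent, the measure condition usually assumed in the error analysis of bang-bang and singular controls. These results give algebraic upper and lower error bounds for the H¹ smoothing used in semismooth Newton methods.

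**Key words.** L¹ data fitting, active set, chattering, singular control, free boundary, path-following

**AMS subject classifications.** 49K20, 49N60, 35R35, 65J22

## 1. Introduction.

Let $\Omega\subset\mathbb R^d$ be a bounded domain, $K:L^2(\Omega)\to L^2(\Omega)$ a bounded linear operator, and $y\in L^2(\Omega)$. When $y$ contains outliers, a common regularization of $Kx=y$ is

$$
(\mathcal P)\qquad \min_{x\in L^2}\ \|Kx-y\|_{L^1}+\frac\alpha2\|x\|_{L^2}^2 .
$$

Clason, Jin, and Kunisch [6] compute its minimizer $x_\alpha$ from the dual problem

$$
(\mathcal P^*)\qquad \min_{|p|\le1}\ \frac1{2\alpha}\|K^*p\|_{L^2}^2-\langle p,y\rangle .
$$

They add the term $\frac\beta2\|\nabla p\|^2_{L^2}$, determine the active sets by a semismooth Newton method, and let $\beta\to0$. They prove weak convergence along this path, and they observe numerically that the sets $\{p=\pm1\}$ mark the positions and signs of the outliers. The algorithm and the interpretation of its output thus both depend on the shape of these sets. That shape is the subject of the present paper.

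Nikolova [16] showed that discrete L¹ models fit part of the data exactly. Chan and Esedoḡlu [4] described the geometry of minimizers for total variation denoising. For ill-posed problems with impulsive noise, error estimates in norm are due to Hohage and Werner [9]. None of these results describes how the exactly fitted region joins the rest of the domain when $K$ is smoothing.

The same question arises in optimal control. Let $K$ be the solution operator of an elliptic operator $A$, and let $y=Kz_d$. Then $p/\alpha$ is the optimal control for

$$
\min\ \|x-z_d\|_{L^2}^2\quad\text{subject to}\quad A^*x=q,\quad |q|\le1/\alpha, \tag{1.1}
$$

with the boundary conditions encoded in $K^*$. The scaled residual $u=\alpha(y-Kx_\alpha)$ is a multiple of the adjoint state, and the set of exact fit is the singular region. Error estimates for such problems commonly assume that

$$
|\{0<|u|<\varepsilon\}|\le C\varepsilon^\kappa \tag{1.2}
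$$

for some $\kappa>0$; see [19] and, in the purely bang-bang case, [3, 7]. This is a hypothesis on the unknown solution.

For ordinary differential equations, junctions with singular arcs are a classical topic. Fuller [8] found an optimal control with infinitely many switches in finite time. Under standard nondegeneracy conditions, a singular arc of even order cannot be joined to a bang arc by a single jump [11, 15], and the resulting chattering is stable under perturbation [13, 20]. Berkovitz and Pollard [1] met it in a one-dimensional relative of $(\mathcal P)$. It has also been found in particular evolution problems [21]. In several space dimensions, Bernis [2] proved compactness of the support for related higher order equations. We know of no junction theorem in several space dimensions, and of no general derivation of (1.2) from the data when singular regions are present. The difficulty is that $u$ solves a free boundary problem of order at least four. There is no comparison principle, and the free boundary is not known to be a hypersurface.

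We prove three results for real elliptic $A$ of even order $m$ with smooth coefficients. Put $f=\alpha A^*Ay$.

First, chattering is forced in every dimension (Theorem 4.1). Suppose that $|f|\le1-\lambda<1$ on a connected open set where the data are fitted on a set of positive measure but not everywhere. Then both active sets have infinite perimeter, and $u$ changes sign infinitely often along almost every segment that leaves the set of exact fit. For piecewise smooth data and small $\alpha$, the only alternative is a perfect fit (Corollary 4.5). In particular, for a smooth target in (1.1) and a large control bound, either the target is reached or the optimal control chatters.

Second, the switching set is thin. Where $|f|\le1-\lambda$, it has dimension less than $d$ and (1.2) holds locally (Theorem 3.2). If $d<2m$, which includes all $d\le3$, then (1.2) holds in all of $\Omega$ for piecewise smooth data and almost every $\alpha$ (Theorem 3.3). Whenever the first result applies, the exponent is at most $1/(2m)$.

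Third, in the setting of the global result and for data of bounded variation, the smoothed dual solutions of [6] converge in L¹ at an algebraic rate. In the setting of the first result they cannot converge faster than $\beta^{1/(2m+2)}$ (Theorem 5.1).

Section 2 collects local estimates for the residual. Section 3 bounds the switching set, section 4 proves chattering, and section 5 treats the smoothing. Section 6 gives examples on the sharpness of the results.

## 2. Properties of the residual.

**2.1. Optimality system.** Throughout, $A$ is an elliptic differential operator of even order $m\ge2$ whose coefficients are real and smooth near $\overline\Omega$. For $d\ge2$, the order of a real elliptic operator is automatically even. We assume that

$$
AKx=x,\qquad A^*K^*p=p\qquad\text{in }\mathcal D'(\Omega)\quad\text{for all }x,p\in L^2(\Omega).
$$

No further information on boundary conditions is needed. Examples 1 and 3 of [6] are of this form with $m=2$. We write $L=A^*A$.

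Since $K^*$ is injective, $(\mathcal P^*)$ has a unique solution $p$. By [6, Theorem 2.5], the pair $(x_\alpha,p)$ is characterized by $K^*p=\alpha x_\alpha$ and $\langle Kx_\alpha-y,q-p\rangle\ge0$ for all $|q|\le1$. With $u=\alpha(y-Kx_\alpha)$ and the distribution $f=\alpha Ly$, this gives

$$
Lu+p=f,\qquad |p|\le1,\qquad p=\operatorname{sgn}u\ \text{ on }\{u\ne0\}. \tag{2.1}
$$

We say that the *strict source condition* holds on an open set $\omega\subset\Omega$ if, for some $\lambda\in(0,1]$,

$$
f\in L^\infty(\omega),\qquad |f|\le1-\lambda\quad\text{a.e. in }\omega . \tag{2.2}
$$

Suppose that $x^\dagger=K^*w$ with $w\in L^\infty$, as in [6], and that $y=Kx^\dagger$ on $\omega$. Then $f=\alpha w$ there, so (2.2) holds if $\alpha\|w\|_{L^\infty}<1$. For (1.1) we have $f=\alpha A^*z_d$. Conditions (2.1) and (2.2) imply

$$
|Lu|\le2,\qquad uLu\le-\lambda|u|\qquad\text{a.e. in }\omega. \tag{2.3}
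$$

On any open set $\omega$ where $Lu$ is bounded, $u$ is continuous and lies in $W^{2m,q}_{\rm loc}$ for all $q<\infty$. We then call

$$
Z=\{t\in\omega:u(t)=0\},\qquad \Gamma=Z\setminus\operatorname{int}Z
$$

the *set of exact fit* and the *switching set*. The derivatives of $u$ up to order $2m$ vanish a.e. on $Z$, so $p=f$ a.e. on $Z$. Under (2.2), the active sets $\{p=\pm1\}$ therefore agree with $\{\pm u>0\}$ in $\omega$, up to null sets.

**2.2. Local estimates.** We use the interior $W^{2m,q}$ estimates and the following standard consequences of the existence of a parametrix; see [17, Chapter 13]. If $B_{2r}\subset\Omega$, $r\le1$, and $Lv$ is bounded, then

$$
\|v\|_{L^\infty(B_r)}+r\|\nabla v\|_{L^\infty(B_r)}\le C\big(r^{-d}\|v\|_{L^1(B_{2r})}+r^{2m}\|Lv\|_{L^\infty(B_{2r})}\big), \tag{2.4}
$$

$$
r^{1/2}[v]_{C^{1/2}(B_r)}\le Cr^{-d}\big(\|v\|_{L^1(B_{2r})}+r^{2m}\|Lv\|_{L^1(B_{2r})}\big)\qquad\text{if }d<2m. \tag{2.5}
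$$

Moreover, $Lv\in L^\infty(\omega)$ implies that $v$ lies locally in the Zygmund class $C^{2m}_*$. Hence, for compact $T\subset\omega$, $z\in T$, and small $r$, there is a polynomial $P$ of degree at most $2m$ with

$$
\|v-P\|_{L^\infty(B_r(z))}\le C_T\big(\|v\|_{L^1(\omega)}+\|Lv\|_{L^\infty(\omega)}\big)r^{2m}. \tag{2.6}
$$

To obtain $P$, add the Taylor polynomials of the Littlewood–Paley pieces of frequency at most $1/r$. We combine (2.6) with an elementary fact. For each $\vartheta>0$ there is $c>0$ such that every polynomial of degree at most $2m$ satisfies

$$
|P|\ge c\sup\nolimits_B|P|\quad\text{outside a subset of the ball }B\text{ of measure }\vartheta|B|. \tag{2.7}
$$

The next lemma is a form of Caccioppoli's inequality. Its proof is in Appendix A.

**Lemma 2.1.** *Let $\eta\in C_c^\infty(\Omega)$ satisfy $0\le\eta\le1$ and $|D^j\eta|\le C_jb^j$ for $j\le m$, where $b\ge1$. If $v\in H^{2m}$ near $\operatorname{supp}\eta$, then*

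$$
\int\eta^{2m}vLv\ge-Cb^{2m}\int_{\operatorname{supp}\eta}v^2 .
$$

For a closed axis-parallel cube $Q$, let $sQ$ be its concentric dilation, and put $M(Q)=\max_{3Q}|u|$. The second assertion below is obtained by the energy method, as in [2].

**Lemma 2.2.** *Let $Q$ have side $\ell\le1$, and let $Lu$ be bounded near $3Q\subset\Omega$. Assume one of the following on $3Q$:*

*(a) the inequalities (2.3) hold;*

*(b) $d<2m$ and, for one choice of sign, either $\pm Lu\ge\lambda$, or both $\pm Lu\ge-2\lambda$ and $uLu\le-\lambda|u|$.*

*Then*

$$
\ell^{1/2}[u]_{C^{1/2}(2Q)}\le C_0\big(M(Q)+\lambda\ell^{2m}\big), \tag{2.8}
$$

$$
M(Q)\le c_0\lambda\ell^{2m}\quad\Longrightarrow\quad u=0\ \text{ on }\tfrac32Q. \tag{2.9}
$$

*The constants $c_0,C_0>0$ depend on $A$ and $\lambda$ in case (a), and only on $A$ in case (b).*

*Proof.* In case (a), (2.8) follows from (2.4). In case (b), test the nonnegative function $\pm Lu+2\lambda$ with a cutoff function and integrate by parts. This gives

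$$
\|Lu\|_{L^1(\frac52Q)}\le C\ell^{d-2m}\big(M(Q)+\lambda\ell^{2m}\big),
$$

and (2.5) yields (2.8). If $\pm Lu\ge\lambda$, the same test gives $M(Q)\ge c\lambda\ell^{2m}$, so (2.9) is vacuous for small $c_0$.

It remains to prove (2.9) when $uLu\le-\lambda|u|$. After rescaling we may take $\ell=\lambda=1$ and $M(Q)\le c_0\le1$. Put $Q_k=(\frac32+2^{-k-1})Q$ and $a_k=\int_{Q_k}|u|$. By (2.8), a value $|u(t)|=h$ in $Q_k$ forces $|u|\ge h/2$ on a subset of $Q_k$ of measure $ch^{2d}$. Hence $\|u\|_{L^\infty(Q_k)}\le Ca_k^{1/(2d+1)}$. Lemma 2.1, with a cutoff between $Q_{k+1}$ and $Q_k$, gives

$$
a_{k+1}\le C4^{mk}\int_{Q_k}u^2\le C4^{mk}a_k^{1+1/(2d+1)} .
$$

Since $a_0\le2^dc_0$, this recursion implies $a_k\to0$ when $c_0$ is small. ∎

## 3. Size of the switching set.

**3.1. A covering estimate.** Growth and nondegeneracy estimates often make a free boundary porous [10]. Here we have no bound on the doubling ratio of $u$ that is uniform in $\lambda$. We therefore show that each cube contains either a hole or a large drop of $M$, and that both events reduce a suitable weighted count. This is related to mean porosity [12] and to the counting of doubling indices in [14].

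**Lemma 3.1.** *Let $Q_0$ have side $\ell_0$, and let (2.8) and (2.9) hold for all cubes $Q\subset Q_0$. There are $\sigma\in(0,1]$ and $c,C>0$, depending only on $d,m,c_0,C_0$, with the following property. If $\rho=3^{-J}\ell_0$, then the set*

$$
E=Q_0\cap\big(\Gamma\cup\{0<|u|<c\lambda\rho^{2m}\}\big)
$$

*is covered by cubes of side $\rho$ whose total volume is at most*

$$
C|Q_0|\Big(\frac{M(Q_0)\,\rho}{\lambda\ell_0^{2m+1}}\Big)^{\sigma}.
$$

*Proof.* Put $D=3^{(2m+2)3^d}$ and $c=c_0/(2D)$. Subdivide $Q_0$ triadically down to side $\rho$, and call a cube *live* if it meets $E$. By (2.9), a live cube $Q$ of side $\ell$ satisfies

$$
M(Q)>c_0\lambda\ell^{2m}\ge c_0\lambda\rho^{2m}. \tag{3.1}
$$

Thus (2.8) gives $\ell^{1/2}[u]_{C^{1/2}(Q)}\le C_1M(Q)$, with $C_1=C_0(1+1/c_0)$. Fix $k\ge1$ with $C_1(\sqrt d\,3^{-k})^{1/2}\le1/(2D)$. Then choose $\sigma>0$ so small that $\tau=(2m+1)\sigma$ satisfies

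$$
3^\tau\big(1-3^{-d}+3^{-d}D^{-\sigma}\big)\le1,\qquad 3^{k\tau}\big(1-3^{-kd}\big)\le1. \tag{3.2}
$$

The first inequality can be met because its left side equals $1$ at $\sigma=0$ and has derivative $-\log3$ there.

Let $b(Q)$ be the proportion of live cubes among the descendants of $Q$ of side $\rho$. We prove by induction on $\ell$ that

$$
b(Q)\le3^{k\tau}\Big(\frac{M(Q)}{c_0\lambda\rho^{2m}}\Big)^\sigma\Big(\frac\rho\ell\Big)^\tau . \tag{3.3}
$$

We may assume that $Q$ is live. For $\ell\le3^k\rho$, the right side is at least $1$ by (3.1). For larger $\ell$, note that $M$ does not increase on passing to a descendant. The central child $Q'$ has $3Q'=Q$, and there are two cases.

If $M(Q')\le M(Q)/D$, average (3.3) over the children and use the first inequality in (3.2).

Otherwise $|u|>M(Q)/D$ at some point of $Q$. On a descendant of generation $k$ containing this point, we have $|u|>M(Q)/(2D)>c\lambda\rho^{2m}$. That descendant is not live. Average (3.3) over generation $k$ and use the second inequality in (3.2).

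This proves (3.3), and the case $Q=Q_0$ is the assertion. ∎

**Theorem 3.2.** *Let $u$ be any locally integrable function satisfying (2.3) in $\omega$. There is $\kappa=\kappa(A,\lambda)>0$ such that, for compact $T\subset\omega$ and small $\varepsilon$,*

$$
|\{t\in T:0<|u(t)|<\varepsilon\}|+|\{t\in T:\operatorname{dist}(t,\Gamma)<\varepsilon\}|\le C_T\,\varepsilon^\kappa .
$$

*In particular, $\Gamma$ has Hausdorff dimension at most $d-\kappa$, and $Z$ is open up to a null set.*

*Proof.* Cover a neighborhood of $T$ by finitely many small cubes and apply Lemmas 2.2(a) and 3.1. One can take $\kappa=\sigma/(2m)$. ∎

**3.2. The measure condition.** We now allow discontinuous data and let $|f|$ cross the level $1$. We call $y$ *piecewise smooth* if there is a compact set $S\supset\partial\Omega$ such that

* $|\{t\in\mathbb R^d:\operatorname{dist}(t,S)<r\}|\le Cr$ for $r\le1$;
* on $\Omega\setminus S$, the distribution $Ly$ is a bounded function with bounded gradient.

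For such data, $\Gamma$ refers to $\omega=\Omega\setminus S$. We call $\alpha$ *regular* if, for some $a\in(0,1]$,

$$
\big|\{t\in\Omega\setminus S:\ \big||f(t)|-1\big|<r\}\big|\le Cr^a\qquad\text{for all }r\le1 .
$$

This condition involves only the data. It holds with $a=1$ whenever the monotone function $s\mapsto|\{|Ly|\le s\}|$ is differentiable at $1/\alpha$. Hence almost every $\alpha>0$ is regular.

**Theorem 3.3.** *Let $d<2m$, let $y$ be piecewise smooth, and let $\alpha$ be regular. There is $\kappa=\kappa(A,a)>0$ such that, for small $\varepsilon$,*

$$
|\{t\in\Omega:0<|u(t)|<\varepsilon\}|+|\{t\in\Omega:\operatorname{dist}(t,\Gamma)<\varepsilon\}|\le C\varepsilon^\kappa .
$$

*Proof.* Consider the cubes $Q_0$ of a grid of small side $\ell_0=3^{-j}$ that meet $\Omega$. Discard those for which $4Q_0$ meets $S$. For the others, put $\lambda=\min_{3Q_0}\big||f|-1\big|$, and discard them as well if

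$$
\lambda<\big(1+3\sqrt d\,\|\nabla f\|_{L^\infty}\big)\ell_0 .
$$

The discarded cubes have total volume at most $C\ell_0^a$.

On a remaining cube we have $\lambda\ge\ell_0$, and $f$ oscillates by at most $\lambda$ on $3Q_0$. So, for one choice of sign, either $\pm f\ge1+\lambda$ on $3Q_0$, or both $|f|\le1-\lambda$ and $\pm f\ge1-2\lambda$ there. By (2.1), Lemma 2.2(b) applies to every subcube of $Q_0$. In particular, the exponent $\sigma$ of Lemma 3.1 does not depend on $\lambda$.

Estimate (2.4) gives $M(Q_0)\le C\ell_0^{-d}$. With $\rho=\ell_0^{d+2m+3}$, the cover in Lemma 3.1 therefore has volume at most $C\ell_0^\sigma|Q_0|$. Summing over the cubes, we cover $\Gamma\cup\{0<|u|<c\ell_0\rho^{2m}\}$ by cubes of side at least $\rho$ and total volume at most $C\ell_0^{\min(a,\sigma)}$. Their triples cover the $\rho$-neighborhood of $\Gamma$. The claim follows with

$$
\kappa=\frac{\min(a,\sigma)}{1+2m(d+2m+3)}. \qquad ∎
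$$

## 4. Chattering.

We write $|Dq|(\omega)$ for the total variation of $q$ in $\omega$.

**Theorem 4.1.** *Let (2.2) hold on a connected open set $\omega$. Suppose that $u$ vanishes on a subset of $\omega$ of positive measure, but not identically in $\omega$. Then the following hold.*

*(i) For each direction, almost every line with that direction has the following property. If $u$ vanishes on a set of positive length, but not identically, on an open segment of the line contained in $\omega$, then $u$ changes sign infinitely often on that segment.*

*(ii) The sets $\{p=1\}$ and $\{p=-1\}$ both have infinite perimeter in $\omega$. Moreover, there is $c>0$ such that, for small $\varepsilon$ and every $q\in BV(\omega)$,*

$$
\|q-p\|_{L^1(\omega)}\le\varepsilon\quad\Longrightarrow\quad|Dq|(\omega)\ge c\log(1/\varepsilon).
$$

*(iii) For small $\varepsilon$, we have $|\{t\in\omega:0<|u(t)|<\varepsilon\}|\ge c\,\varepsilon^{1/(2m)}$.*

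The proof is given in section 4.2.

**4.1. Blow-up at balanced balls.** The parity of $m$ enters only through the next lemma, whose proof uses Hopf's barrier as a test function. The lemma and the theorem fail for $m=1$: the function $u=t_+^2/2$ solves $-u''+\operatorname{sgn}u=0$ with a single switch.

**Lemma 4.2.** *Let $v\in H^{2m}_{\rm loc}$ satisfy $v\ge0$ and $Lv\le0$ in a connected open set $W$. If $v$ vanishes on a ball, then $v=0$ in $W$.*

*Proof.* Suppose that $v=0$ on $B_\varrho(z)$ and that $B_R(z)\Subset W$. Put $\psi=R^2-|t-z|^2$ and $\varphi=\psi_+^N$. Let $a(t,\xi)$ be the polynomial formed from the coefficients of order $m$ of $A$. Since $m$ is even, the principal part of $L$ is $a(t,\partial)^2$. For $\varrho\le|t-z|<R$ we thus have, uniformly in $t$,

$$
L\varphi=\psi^{N-2m}\big(N^{2m}a(t,\nabla\psi)^2+O(N^{2m-1})\big).
$$

By ellipticity this is positive for large $N$. As $L$ is formally self-adjoint, $0\ge\int\varphi Lv=\int vL\varphi$. Hence $v=0$ on $B_R(z)$. A chain of balls completes the proof. ∎

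Since we know nothing about the regularity of $\Gamma$, we do not blow up at a fixed point. Call a ball $B\subset\omega$ *balanced* if $|Z\cap B|=\frac12|B|$.

**Lemma 4.3.** *Under the assumptions of Theorem 4.1, there are a compact set $T\subset\omega$ and $c>0$ such that, for all small $r$, at least $cr^{1-d}$ disjoint balanced balls of radius $r$ have their centers in $T$.*

*Proof.* By connectedness, some ball $B\Subset\omega$ meets both $Z$ and its complement in positive measure. By Theorem 3.2, $B$ contains closed balls $B'\subset Z$ and $B''\subset\{u\ne0\}$ of the same radius. Let $T$ be their convex hull.

Join $\frac12B'$ to $\frac12B''$ by $cr^{1-d}$ parallel segments at mutual distance more than $2r$. Along each segment, the continuous function $z\mapsto|Z\cap B_r(z)|/|B_r|$ passes from $1$ to $0$. It therefore takes the value $\frac12$. ∎

Let $B_r(z)$ be balanced, with $z$ in a fixed compact subset of $\omega$. For $R\ge1$ and small $r$, the polynomial that (2.6) provides for $u$ on $B_{Rr}(z)$ is $O((Rr)^{2m})$ on half of $B_r(z)$. Hence (2.7) gives

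$$
\|u\|_{L^\infty(B_{Rr}(z))}\le C_R\,r^{2m}. \tag{4.1}
$$

**Lemma 4.4.** *Assume (2.3). Let $B_{r_k}(z_k)$ be balanced, with $r_k\to0$ and $z_k\to z\in\omega$, and put $u_k(t)=r_k^{-2m}u(z_k+r_kt)$. Along a subsequence, $u_k\to U$ locally uniformly and $\operatorname{sgn}u_k\to\operatorname{sgn}U$ a.e. in $\mathbb R^d$. Neither $\{U>0\}$ nor $\{U<0\}$ agrees a.e. with $\emptyset$, with $\mathbb R^d$, or with a half-space.*

*Proof.* The functions $u_k$ satisfy (2.3) for rescaled operators. Their coefficients converge to those of $L_0=a(z,\partial)^2$. By (4.1) and the interior estimates, a subsequence converges locally uniformly and weakly in $H^{2m}_{\rm loc}$. The limit $U$ satisfies (2.3) for $L_0$.

Theorem 3.2, applied to $U$, shows that almost every point lies in $\{U\ne0\}$ or in the interior of $\{U=0\}$. Near a point of the first kind, $u_k$ eventually has the sign of $U$. Near a point of the second kind, $u_k$ eventually vanishes, by (2.9). So the signs converge a.e. In particular, $U$ vanishes on exactly half of $B_1$. Thus $U\not\equiv0$, and $U$ vanishes on some ball.

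By symmetry it suffices to consider $\{U>0\}$, which clearly does not have full measure. If it is null, then Lemma 4.2 applied to $-U$ gives $U\equiv0$. Suppose that it agrees a.e. with a half-space. On the complementary open half-space, $U\le0$ and $U$ vanishes on a ball, so $U=0$ there by Lemma 4.2. Then $U\ge0$ in $\mathbb R^d$, and a second application of the lemma gives $U\equiv0$. Both cases are impossible. ∎

**4.2. Proof of Theorem 4.1.** *Part (i).* Choose coordinates $t=(t',s)$ in which the lines are vertical. For rational $s_1<s_2$, put

$$
N^\pm_{s_1,s_2}=\big\{t':\ \{t'\}\times[s_1,s_2]\subset\omega,\ \ \pm u(t',\cdot)\ge0\text{ on }[s_1,s_2]\big\}.
$$

By Theorem 3.2 and Fubini's theorem, almost every line meets $\Gamma$ in a set of length zero. Almost every $t'$ is also a density point of each of these countably many sets that contains it. Fix a line with both properties; for $d=1$ the second is void.

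Suppose that the assertion fails on a segment of this line. The segment contains a point $z'\in\operatorname{int}Z$. Move from $z'$ toward a point where $u\ne0$, until the interval of zeros ends. Since $u$ changes sign only finitely often, it has one weak sign for some distance beyond that end, say $u\ge0$. It is positive at some point $z''$ of this stretch. Hence $t'\in N^+_{s_1,s_2}$ for an interval that contains $z'$ and $z''$ in its interior.

For each small $r$, continuity gives a balanced ball of radius $r$ centered between $z'$ and $z''$. Apply Lemma 4.4 to a sequence of such balls. Because $t'$ is a density point of $N^+_{s_1,s_2}$, the measure of $\{u_k<0\}$ in any bounded set tends to zero. So $\{U<0\}$ is null, contrary to the lemma.

*Part (ii).* We show that each scale adds a fixed amount of variation. Summing such defects over scales is the principle of quantitative differentiation [5].

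Take $T$ from Lemma 4.3 and $\eta\in C_c^\infty(\omega)$ with $0\le\eta\le1$ and $\eta=1$ near $T$. Put $g=\eta\mathbf 1_{\{u>0\}}$. Let $H_r$ be convolution with the Gaussian density $\gamma_r$ of covariance $r^2I$, and let $V(r)=\|\nabla H_rg\|_{L^1(\mathbb R^d)}$. For $0<\theta\le\frac12$, define

$$
\Delta_{r,\theta}=H_{r\sqrt{1-\theta^2}}\,|\nabla H_{\theta r}g|-|\nabla H_rg| .
$$

The semigroup property gives

$$
\Delta_{r,\theta}\ge0,\qquad\int\Delta_{r,\theta}=V(\theta r)-V(r). \tag{4.2}
$$

We claim that, for some $\theta$, the inequality $\Delta_{r,\theta}\ge\theta/r$ holds on every balanced ball of radius $r\le\theta$ centered in $T$.

If not, there are $\theta_k\to0$, balanced balls $B_{r_k}(z_k)$ with $r_k\le\theta_k$, and points $t_k\in B_1$ such that $r_k\Delta_{r_k,\theta_k}(z_k+r_kt_k)\to0$. Put $g_k=g(z_k+r_k\,\cdot)$ and $\tilde g_k=H_{\theta_k}g_k$. By Lemma 4.4, along a subsequence, $g_k$ and $\tilde g_k$ converge in $L^1_{\rm loc}$ to $\chi=\mathbf 1_{\{U>0\}}$. Choose unit vectors $e_k$ with

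$$
e_k\cdot\nabla H_1g_k(t_k)=|\nabla H_1g_k(t_k)|\le C,
$$

and pass to a subsequence with $e_k\to e$. The choice of $t_k$ means that

$$
\int\gamma_{\sqrt{1-\theta_k^2}}(t_k-t)\,\big(|\nabla\tilde g_k|-e_k\cdot\nabla\tilde g_k\big)\,dt\to0 .
$$

It follows that $\nabla\tilde g_k$ is bounded in $L^1_{\rm loc}$, and that $|\nabla\tilde g_k|-e\cdot\nabla\tilde g_k\to0$ in $L^1_{\rm loc}$. By lower semicontinuity, $|D\chi|\le e\cdot D\chi$ as measures. Thus $D\chi=e|D\chi|$, and $\chi$ is a nondecreasing function of $e\cdot t$. Then $\{U>0\}$ agrees a.e. with $\emptyset$, $\mathbb R^d$, or a half-space. This contradicts Lemma 4.4 and proves the claim.

Summing over the balls of Lemma 4.3 in (4.2) gives $V(\theta r)-V(r)\ge c$ for all small $r$. Hence

$$
V(r)\ge c\log(1/r)\qquad\text{for small }r. \tag{4.3}
$$

If $\{u>0\}$ had finite perimeter in $\omega$, then $V$ would be bounded. So its perimeter is infinite, and the same argument applies to $\{u<0\}$.

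Finally, let $\Phi(s)=\min\{1,(s-1+\lambda)_+/\lambda\}$. Then $\Phi(p)=\mathbf 1_{\{u>0\}}$ a.e. in $\omega$. If $\|q-p\|_{L^1(\omega)}\le\varepsilon$, then

$$
V(\varepsilon)\le|D(\eta\Phi(q))|(\mathbb R^d)+\frac C\varepsilon\|\eta\Phi(q)-g\|_{L^1}\le\frac1\lambda|Dq|(\omega)+C .
$$

Together with (4.3), this proves (ii).

*Part (iii).* By (4.1), we have $0<|u|\le Cr^{2m}$ on half of each ball in Lemma 4.3. These halves have total measure at least $cr$. Take $r$ to be a small multiple of $\varepsilon^{1/(2m)}$. ∎

**4.3. Occurrence of chattering.** The assumptions of Theorem 4.1 can be verified from the data in two basic situations.

**Corollary 4.5.** *Suppose that $\Omega$ is, up to a null set, a finite union of connected open sets $\omega_i$ on each of which $Ly$ is bounded. For all sufficiently small $\alpha$, either $Kx_\alpha=y$ or Theorem 4.1 applies on some $\omega_i$.*

*Proof.* For small $\alpha$, (2.2) holds on each $\omega_i$ with $\lambda=\frac12$. Comparison with $x=0$ in $(\mathcal P)$ gives $\|u\|_{L^1}\le\alpha\|y\|_{L^1}$. By (2.4), $u\to0$ locally uniformly in each $\omega_i$ as $\alpha\to0$. By (2.9), $u$ then vanishes on a cube in each $\omega_i$. Unless $u=0$ a.e., it is nonzero somewhere in one of these sets. ∎

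For example, consider (1.1) with the Dirichlet Laplacian and $z_d=1$. The target does not lie in $H_0^1(\Omega)$ and cannot be reached. So the optimal control chatters for every sufficiently large control bound, on every bounded domain.

In the second situation, $\alpha$ is fixed and the noise is impulsive.

**Corollary 4.6.** *Let $x^\dagger=K^*w$ with $\alpha\|w\|_{L^\infty}<1$. Fix a compact set $T\subset\Omega$ and $\xi_0>0$. Let $y=Kx^\dagger+\xi$, where $\xi\in L^2$ vanishes outside a compact set $O\subset T$ and $\xi\ge\xi_0$ on $O$. If $\Omega\setminus O$ is connected and $|O|>0$ is sufficiently small, then Theorem 4.1 applies on $\Omega\setminus O$.*

*Proof.* Condition (2.2) holds on $\Omega\setminus O$ with $\lambda=1-\alpha\|w\|_{L^\infty}$. Put $h=\alpha(x_\alpha-x^\dagger)=K^*(p-\alpha w)$ and $v=Kh$. Then $u=\alpha\xi-v$ and $Lv=p-\alpha w$. Outside $O$ we have $(p-\alpha w)v\le0$, so

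$$
\|h\|_{L^2}^2=\langle p-\alpha w,v\rangle\le2|O|^{1/2}\|K\|\,\|h\|_{L^2}.
$$

By (2.4), $v\to0$ locally uniformly as $|O|\to0$. For small $|O|$, it follows from (2.9) that $u$ vanishes on a fixed cube outside $T$. It also follows that $u>0$ on $O$, so $p=1$ there.

If $u$ vanished on all of $\Omega\setminus O$, then $v$ would be supported in $O$. This would give

$$
\lambda|O|\le\int Lv=\int v\,L1\le C|O|\,\|v\|_{L^\infty(T)},
$$

which is false for small $|O|$. ∎

Here all outliers are positive, yet $p$ takes both values $\pm1$ on noise-free sets of positive measure and infinite perimeter. The use of $p$ as a noise indicator thus has an intrinsic limit. Also, $p$ lies neither in $BV$ nor in $H^1$, so the element $p^\dagger$ of [6, Theorem 3.2] does not exist.

## 5. Convergence of the H¹ smoothing.

Fix $\alpha$. Let $p_\beta$ minimize the functional of $(\mathcal P^*)$ plus $\frac\beta2\|\nabla p\|_{L^2}^2$ over $\{p\in H^1(\Omega):|p|\le1\}$. This is problem $(\mathcal P^*_\beta)$ of [6]. In part (i) below, functions on $\Omega$ are extended by zero.

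**Theorem 5.1.** *The following hold for small $\beta$.*

*(i) Under the assumptions of Theorem 3.3, suppose also that $\|y(\cdot+h)-y\|_{L^1}\le C|h|^{1/3}$. This holds if $y\in BV(\mathbb R^d)$ or $y\in\operatorname{ran}K$. Then $\|p_\beta-p\|_{L^1}\le C\beta^{\nu}$ for some $\nu>0$.*

*(ii) Under the assumptions of Theorem 4.1, $\|p_\beta-p\|_{L^1}\ge c\beta^{1/(2m+2)}$.*

*If both sets of assumptions hold, then $\|\nabla p_\beta\|_{L^1}\ge c\log(1/\beta)$.*

*Proof.* Put $v=\alpha y-KK^*p_\beta$. Then $Lv=f-p_\beta$, and

$$
\alpha\beta\int\nabla p_\beta\cdot\nabla(q-p_\beta)\ge\int v(q-p_\beta)\qquad\text{for all }q\in H^1,\ |q|\le1 .
$$

Let $\eta$ be a standard cutoff supported in $B_s\subset\Omega$ and equal to $1$ on $B_{s/2}$, and put $\zeta=\eta^{2m}$. For Lipschitz $g$ with $|g|\le1$ on $B_s$, take $q=p_\beta+\zeta(g-p_\beta)$. Young's inequality gives

$$
\frac{\alpha\beta}2\int\zeta|\nabla p_\beta|^2+\int\zeta v(g-p_\beta)\le C\beta s^d\big(s^{-2}+\|\nabla g\|_{L^\infty(B_s)}^2\big). \tag{5.1}
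$$

*Part (i).* At distance more than $r$ from $\partial\Omega$, interior regularity bounds the $L^2$ norm of $\nabla Kx$ by $Cr^{-1}\|x\|_{L^2}$. The remaining layer has measure $O(r)$. Taking $r=|h|^{2/3}$ gives

$$
\|Kx(\cdot+h)-Kx\|_{L^1}\le C|h|^{1/3}\|x\|_{L^2}.
$$

Let $\tilde p$ be a symmetric mollification of $p$ at scale $\varepsilon$. By duality, both $\|K^*(\tilde p-p)\|_{L^2}$ and $|\langle u,\tilde p-p\rangle|$ are $O(\varepsilon^{1/3})$. Also $\|\nabla\tilde p\|_{L^2}\le C/\varepsilon$. At any feasible $q$, the functional of $(\mathcal P^*)$ exceeds its minimum by

$$
\frac1{2\alpha}\|K^*(q-p)\|_{L^2}^2+\frac1\alpha\int|u||q-p| .
$$

Comparing $p_\beta$ with $\tilde p$ for $\varepsilon=\beta^{3/7}$, we obtain

$$
\|K^*(p_\beta-p)\|_{L^2}^2+\int|u||p_\beta-p|\le C\beta^{1/7}. \tag{5.2}
$$

Split $\{u\ne0\}$ at the level $|u|=\beta^{1/14}$. Theorem 3.3 and (5.2) then give the desired rate on this set.

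To treat $Z$, put

$$
\varrho=\beta^{1/(14(d+2))},\qquad r=\varrho^{1/(8m)},\qquad\tau=\varrho^{1/2}.
$$

By Theorem 3.3 and the regularity of $\alpha$, all points of $Z$ outside a set of measure $O(r^\kappa)$ are centers of balls $B_{2r}\subset\Omega\setminus S$ on which $u=0$ and $|f|\le1-r$. On such a ball, $p=f$ and $v=KK^*(p-p_\beta)$. Estimates (5.2) and (2.4), the latter at scale $\varrho$, give $\|v\|_{C^1(B_r)}\le C\varrho$.

Hence $g=f+v/\tau$ satisfies $|g|\le1$ and $|\nabla g|\le C$ on $B_r$. Since $g-p_\beta=Lv+v/\tau$, (5.1) and Lemma 2.1 yield, for $s\le r$,

$$
\frac{\alpha\beta}2\int_{B_{s/2}}|\nabla p_\beta|^2+\frac1\tau\int_{B_{s/2}}v^2\le Cs^{-2m}\int_{B_s}v^2+C\beta s^{d-2}. \tag{5.3}
$$

Put $E_j=r^{-2m}\int_{B_{2^{-j}r}}v^2$. Then $E_0\le Cr^d$, and (5.3) gives

$$
E_{j+1}\le C_j\,\varrho^{1/4}\big(E_j+\beta r^{d-2}\big).
$$

After $n=56(d+2)$ steps we have $E_n\le C\beta r^{d-2}$. One more use of (5.3) shows that $\int_{B'}|\nabla p_\beta|^2\le Cr^{d-2}$, where $B'=B_{2^{-n-1}r}$.

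On $\frac12B'$, the function $p-p_\beta=Lv$ therefore differs from its mollification at scale $r^2$ by $O(r)$ in the mean. Integration by parts bounds that mollification by $Cr^{-4m}\varrho\le Cr$. So the mean of $|p-p_\beta|$ over $\frac12B'$ is $O(r)$. A covering with bounded overlap gives $\|p-p_\beta\|_{L^1(Z)}\le C(r+r^\kappa)$, which proves (i).

*Part (ii).* Put $r=\beta^{1/(2m+2)}$. By Lemma 4.3, it suffices to prove that $\int_B|p_\beta-p|\ge cr^d$ on each of the balanced balls $B=B_r$ given there. We may assume that this integral is at most $\lambda|B|/18$. Then each of the sets

$$
B^-=B\cap\{|p_\beta|\le1-2\lambda/3\},\qquad B^+=B\cap\{|p_\beta|\ge1-\lambda/3\}
$$

has measure at least $|B|/3$.

We first show that $M=\sup_{B_{4r}}|v|\le Cr^{2m}$. Estimate (2.6) holds for $v$ uniformly in $\beta$. If $M/r^{2m}$ is large, (2.6) and (2.7) give $|v|\ge cM$ on five sixths of $B$. Hence

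$$
\int_{B}|v|(1-|p_\beta|)\ge c'Mr^d .
$$

Apply (5.1) with $s=2r$, taking for $g$ the truncation of $v/(\theta M)$ to $[-1,1]$. Then $vg\ge|v|-\theta M$, and $|\nabla g|\le C/(\theta r)$ by (2.4). We get

$$
(c'-C\theta)Mr^d\le C\theta^{-2}\beta r^{d-2}=C\theta^{-2}r^{d+2m}.
$$

A small fixed $\theta$ gives the asserted bound on $M$.

Now (5.1) with $g=0$ shows that $\int_B|\nabla p_\beta|^2\le Cr^{d-2}$. Put $B^0=B\setminus(B^+\cup B^-)$. Apply the $L^1$ Poincaré inequality to $|p_\beta|$ truncated at the two levels defining $B^\pm$. This gives

$$
cr^{d-1}\le\int_{B^0}|\nabla p_\beta|\le C|B^0|^{1/2}r^{(d-2)/2},
$$

so $|B^0|\ge cr^d$. Since $|p|\in[0,1-\lambda]\cup\{1\}$, we have $|p_\beta-p|\ge\lambda/3$ on $B^0$. This proves (ii).

The last assertion follows from (i) and Theorem 4.1(ii). ∎

For $m=2$ and under the assumptions of (ii), an $L^1$ accuracy of $\varepsilon$ in the dual variable thus requires $\beta=O(\varepsilon^6)$.

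## 6. Examples.

Let $\Omega$ be a ball, $K$ the solution operator of the Dirichlet Laplacian, and $\alpha=1$. Given $u\in W^{4,\infty}(\Omega)$, put

$$
p=\operatorname{sgn}u,\qquad x=K^*p,\qquad y=Kx+u .
$$

The optimality conditions hold. So $x$ solves $(\mathcal P)$ with residual $u$, and $f=\Delta^2u+\operatorname{sgn}u$.

We use Fuller's solution [8, 20]. It is a function $F\in C^{3,1}(\mathbb R)$ that vanishes on $(-\infty,0]$ and satisfies

$$
F''''=-\operatorname{sgn}F,\qquad F(\mu s)=-\mu^4F(s),\qquad \mu=0.2421\ldots
$$

Its positive zeros are the points $\mu^j$, $j\in\mathbb Z$, and they are simple.

**6.1. Example 1: A flat junction.** Center $\Omega$ at the origin and take $u(t)=F(t_1)$. Then $f=0$. The function $q=p\,\mathbf 1_{\{t_1>\varepsilon\}}$ lies within $C\varepsilon$ of $p$ in $L^1$ and has variation $O(\log(1/\varepsilon))$.

Near a zero $\mu^j\ge\varepsilon^{1/4}$, the set $\{|F|<\varepsilon\}$ has length $O(\varepsilon\mu^{-3j})$. Summing over $j$ gives $|\{0<|u|<\varepsilon\}|=O(\varepsilon^{1/4})$. For $m=2$, the lower bounds in Theorem 4.1(ii) and (iii) are therefore sharp in every dimension.

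**6.2. Example 2: A fractal junction.** Let $d=2$ and let $\epsilon>0$ be small. A von Koch snowflake domain $G$ with sufficiently small angles has a boundary of dimension greater than $1$ that is $\epsilon$-flat [18]. This means that, in every sufficiently small disc of radius $r$ centered on $\partial G$, the boundary lies within Hausdorff distance $\epsilon r$ of a diameter. Let $\Omega$ be a small disc centered on $\partial G$.

Decompose $G$ into Whitney squares $Q$ whose sides $\ell_Q$ are small multiples of their distances to $\partial G$. Let $\psi_Q$ be a smooth partition of unity with $\operatorname{supp}\psi_Q\subset\frac32Q$. For the squares near $\Omega$, flatness gives affine functions $l_Q$ with

$$
|\nabla l_Q|=1,\qquad |l_Q-\operatorname{dist}(\cdot,\partial G)|\le C\epsilon\ell_Q\quad\text{on }2Q .
$$

For neighboring squares, these functions differ by $O(\epsilon\ell_Q)$ and their gradients by $O(\epsilon)$. Hence $\rho=\sum\psi_Ql_Q$ is comparable to the distance from $\partial G$, and

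$$
\big||\nabla\rho|-1\big|\le C\epsilon,\qquad|D^j\rho|\le C\epsilon\rho^{1-j}\quad(2\le j\le4)\qquad\text{in }G\cap\Omega .
$$

Put $u=F(\rho)$ in $G$ and $u=0$ elsewhere. Since $|F^{(j)}(s)|\le Cs^{4-j}$ for $j\le4$, we have $u\in W^{4,\infty}(\Omega)$, and in $G\cap\Omega$

$$
\Delta^2u=F''''(\rho)|\nabla\rho|^4+O(\epsilon)=-\operatorname{sgn}u+O(\epsilon).
$$

Thus $\|f\|_{L^\infty}\le C\epsilon$, while $\Gamma$ contains $\partial G\cap\Omega$. So the dimension bound in Theorem 3.2 cannot be improved to $d-1$, even if $\|f\|_{L^\infty}$ is arbitrarily small.

## 7. Conclusion.

For elliptic forward operators and under a strict source condition, L¹ fitting cannot leave a region of exact fit through finitely many switches. The same holds for the passage from singular to bang-bang control. The switching set is nevertheless thin enough to give the measure condition and strong algebraic convergence of the smoothed dual solutions, under the assumptions of Theorems 3.3 and 5.1.

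The exponents $\kappa$ and $\nu$ obtained here are not sharp. We do not know whether $\Gamma$ has dimension at most $d-1$ when $f$ is smooth. Nonlocal problems, such as the inverse heat conduction example of [6], are not covered.

## Appendix A. Proof of Lemma 2.1.

All norms are $L^2$ norms over $\operatorname{supp}\eta$. Put

$$
N_j=b^{m-j}\|\eta^jD^jv\|,\qquad R=\sum_{j<m}N_j,\qquad X=\|\eta^mAv\| .
$$

By the Leibniz rule, $A(\eta^{2m}v)=\eta^{2m}Av+\eta^mh$ with $\|h\|\le CR$. Therefore

$$
\int\eta^{2m}vLv=\int A(\eta^{2m}v)\,Av\ge X^2-CXR. \tag{A.1}
$$

The elliptic estimate for $A$, applied to the compactly supported function $\eta^mv$, gives $N_m\le C(X+R)$.

For $1\le j<m$, one integration by parts gives $N_j^2\le CN_{j-1}(N_{j+1}+N_j)$. Induction on $j$ and Young's inequality then yield $R\le\epsilon N_m+C_\epsilon N_0$ for every $\epsilon>0$. Combining the last two bounds, we obtain $R\le\epsilon X+C_\epsilon N_0$ for every $\epsilon>0$. For small $\epsilon$, the right side of (A.1) is at least $-CN_0^2=-Cb^{2m}\|v\|^2$. ∎
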